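# Newton acceleration can follow arbitrary dynamics on the solution set of a convex problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal gradient method converges on convex problems. Its Newton acceleration, which adds a Riemannian Newton step on the identified manifold, is known to converge when some limit point is a nondegenerate isolated minimizer. We ask what the iterates do when minimizers are not isolated. Given any continuous self-map of a cube and any tolerance, we build a least-squares problem, regularized by the trace norm or the group Lasso norm, on which an affine image of the iterates follows this map within the tolerance at every iteration. This holds from an open set of starting points and for all stepsizes, with positive definite Hessians and unit Newton steps. In particular, the iterates can fail to converge and can have uncountably many limit points. The same is true of Newton's method on smooth convex semialgebraic functions. For truncated Newton–CG, the forcing exponent $\theta=1$ is an exact threshold: the examples persist at $\theta=1$, while every $\theta<1$ restores local superlinear convergence.

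## 1 Introduction

Many regularizers used in data analysis are smooth along manifolds, such as those of fixed support or fixed rank, and their proximity operators reveal the manifold containing their output. For the problem
$$\min_x\ F(x)\triangleq f(x)+g(x), \tag{$\mathcal P$}$$
with $f$ smooth, Bareilles, Iutzeler and Malick [3] exploit this by following each proximal gradient step with a Riemannian Newton step and an Armijo line search. If the Riemannian Hessians are positive definite along the run, they show that all limit points are critical. If, in addition, one limit point is qualified and has a positive definite Hessian, the sequence converges quadratically.

These results leave open whether the sequence converges when minimizers are not isolated. Without acceleration it does, for convex problems [5] and for bounded runs on semialgebraic ones [2]. The trace-norm regression problem of [3] is both convex and semialgebraic, and the Newton step only decreases $F$ further. Does Newton acceleration preserve convergence, at least on this problem?

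The positive results that we know of avoid the question. They assume an angle condition [1], regularize the Hessian [8, 9, 14], or impose conditions that isolate the minimizer [11, 15]. On the negative side, Newton's method with line search can miss stationary points [7, 10], and Newton's flow can fail to converge on a smooth convex function that is not semialgebraic [4]. The closest work is that of Rebjock and Boumal [12, 13]. They show on nonconvex examples that exact second-order steps can be long arbitrarily near non-isolated minima. They also prove superlinear convergence of trust regions with truncated conjugate gradients (CG) for forcing exponents $\theta<1$. To our knowledge, no example of persistent non-convergence was known for a convex semialgebraic objective with quadratic growth near the limit points.

We show that the answer is negative in a strong sense. On trace-norm or group Lasso least squares, the iterates can approach the solution set linearly while moving along it according to any prescribed continuous map, up to any prescribed error per step. Neither identification nor the line search is at fault: the manifold never changes, and every unit step is accepted.

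The cause is that the curvature of $g$ across the solution set varies along this set. Newton's method responds to the variation with a displacement that depends on the direction of the error but not on its size. Reducing a singular Newton iteration to a map on directions goes back to Griewank and Osborne [6]. Our main work is to show that, despite convexity, the maps arising here can be programmed.

Section 2 recalls the algorithm and the two regularizers. Section 3 derives the map that governs the iteration near a polytope of minimizers, and Section 4 proves its universality. Section 5 treats truncated Newton–CG. One explicit computation is deferred to the appendix.

## 2 Preliminaries: algorithm and examples

Throughout, $f$ is convex and $\mathcal C^2$ with an $L$-Lipschitz gradient, and $g$ is convex, proper and lower semicontinuous. The set $S=\operatorname{argmin}F$ is nonempty. We write $\mathbf 1$ for a vector of ones.

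### 2.1 Recalls on Newton acceleration

**The iteration.** For $\gamma\in(0,1/L]$, the operator $\mathsf T(y)=\operatorname{prox}_{\gamma g}(y-\gamma\nabla f(y))$ is nonexpansive and fixes every point of $S$. The algorithm of [3] is
$$x_k=\mathsf T(y_{k-1})\in\mathcal M_k,\qquad y_k=\mathrm R_{x_k}(\alpha_kd_k), \tag{2.1}$$
where $\mathcal M_k$ is the identified manifold and $\mathrm R$ is a retraction on it. We also allow $\gamma=0$, meaning $\mathsf T=I$, which gives Newton's method alone.

For some $\theta\in(0,1]$, the tangent direction $d_k$ satisfies
$$\|\operatorname{grad}F(x_k)+\operatorname{Hess}F(x_k)[d_k]\|\le\|\operatorname{grad}F(x_k)\|^{1+\theta}. \tag{$N_\theta$}$$
The exact Newton direction satisfies $(N_\theta)$ for every $\theta$. Given $m_1\in(0,1/2)$, fixed throughout, the step $\alpha_k$ is found by backtracking from $\alpha=1$ until
$$F(\mathrm R_{x_k}(\alpha d_k))\le F(x_k)+m_1\alpha\langle\operatorname{grad}F(x_k),d_k\rangle. \tag{2.2}$$

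**Identification.** In the convex case, $\bar x$ is a *structured critical point* if $0\in\operatorname{ri}\partial F(\bar x)$ and $g$ is partly smooth at $\bar x$ relative to a manifold $\mathcal M$. For $\gamma>0$, the operator $\mathsf T$ then maps a neighborhood of $\bar x$ into $\mathcal M$ [3, Th. 3.1]. As in [3], $\mathcal M$ is the manifold used by the algorithm there.

### 2.2 Running examples

We consider
$$F(x)=\tfrac12\|Ax-b\|^2+\lambda\|x\|_\diamond,\qquad L=\|A\|^2, \tag{2.3}$$
with either of the following norms.

**Trace norm.** Here $x\in\mathbb R^{n\times(n+1)}$, and $\mathcal M$ is the set of matrices of rank $n$. For $\rho,w\in\mathbb R^n$, we set $X(\rho,w)=(\operatorname{Diag}\rho\mid w)$.

**Group Lasso norm.** Here $x\in(\mathbb R^2)^n$ and $\|x\|_\diamond=\sum_i\|x_i\|$. The set $\mathcal M$ consists of the points with no zero group, and $X(\rho,w)=((\rho_i,w_i))_{i\le n}$.

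In both cases $\mathcal M$ is open and the norm is analytic on it. Riemannian derivatives are therefore Euclidean ones. We take $\mathrm R_x(d)=x+d$, which is both the exponential map and the projection retraction when the segment from $x$ to $x+d$ lies in $\mathcal M$.

Set $\bar v=X(\mathbf 1,0)$ and $\varphi(x)=\|x\|_\diamond-\langle\bar v,x\rangle\ge0$. For $\rho>0$, both $\varphi$ and $\nabla\varphi$ vanish at $X(\rho,0)$, and
$$\big\langle X(0,w),\nabla^2\varphi(X(\rho,0))\,X(0,w)\big\rangle=\sum_i\frac{w_i^2}{\rho_i}. \tag{2.4}$$
The whole Hessian at $X(\rho,0)$ is rational in $\rho$. These facts are immediate for the group norm. For the trace norm, the second derivative along $(Y\mid w)$ is
$$\sum_{i<j}\frac{(Y_{ij}-Y_{ji})^2}{\rho_i+\rho_j}+\sum_i\frac{w_i^2}{\rho_i},$$
by [3, App. C.2] when the $\rho_i$ are distinct, and by continuity in general.

## 3 The iteration near a polytope of minimizers

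In this section we define a map acting on pairs made of a minimizer and an error direction. We then show that it approximates (2.1) on suitable instances of (2.3).

### 3.1 Reduced maps

Let $\Omega$ be a compact box with nonempty interior and $W$ a Euclidean space. We write $[w]$ for the line spanned by $w\ne0$, and measure distances between lines by their angle.

**Definition 3.1.** Let $K$ be a smooth map from $\Omega$ to the symmetric operators on $W$, and let $\Gamma\succeq0$ act on $W$. With $\psi_w(\tau)=\langle w,K(\tau)w\rangle$, the *reduced map* is
$$\mathcal N_{K,\Gamma}(\tau,[w])=\big(\tau+\delta,\ [\Gamma\,\partial_\delta K(\tau)\,w]\big),\qquad\delta=\nabla^2\psi_w(\tau)^{-1}\nabla\psi_w(\tau),$$
where $\partial_\delta$ is the derivative along $\delta$. Its domain is the open set on which $\nabla^2\psi_w(\tau)\succ0$, both $\tau$ and $\tau+\delta$ lie in $\operatorname{int}\Omega$, and $\Gamma\partial_\delta K(\tau)w\ne0$.

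Note that $\delta$ is the *opposite* of the Newton step for $\psi_w$. If $[w]$ were frozen and $\psi_w$ convex, each nonzero step would increase $\psi_w$, and no cycle could occur. Recurrence has to come from changes in $[w]$.

### 3.2 Reduction of the algorithm

Let $\rho(\cdot)$ be an injective affine map into $\mathbb R^n$, positive on $\Omega$, with $\sum_i\rho_i$ constant. Set $\bar x(\tau)=X(\rho(\tau),0)$. Let $J$ be the linear part of $\bar x$, and let $N=(\operatorname{range}J)^\perp$, with orthogonal projector $P_N$. Every point is uniquely written as $x=\bar x(\tau)+u$ with $u\in N$. Moreover, $\bar v\in N$.

Fix a singular operator $C\succeq0$ on $N$. For $\eta,\lambda\in(0,1)$, define
$$B=(C+\eta I)^{-1},\qquad A=B^{1/2}P_N,\qquad b=A\bar x(0)+\lambda B^{-1/2}\bar v.$$
Then $L=1/\eta$, and expanding the square in (2.3) gives
$$F(x)=\min F+\tfrac12\langle u,Bu\rangle+\lambda\varphi(x). \tag{3.1}$$
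Thus $S=\{\bar x(\tau):\rho(\tau)\ge0\}$. For $\tau\in\Omega$, the point $\bar x(\tau)$ is a structured critical point in $\operatorname{ri}S$, and $\operatorname{dist}(x,S)=\|u\|$. In particular, $F$ grows quadratically with the distance to $S$ near these points.

The Hessian $\nabla^2\varphi(\bar x(\tau))$ vanishes on $\operatorname{range}J$. We denote its restriction to $N$ by $D(\tau)$.

**Proposition 3.2.** *Let $U$ be a compact subset of the domain of $\mathcal N_{D,C}$, and let $\varepsilon>0$. Choose $\eta$ small enough, then $\lambda$ small enough, then $c,t_0>0$ small enough. There is $q>0$ such that, for every $\gamma\in[0,1/L]$, if*

- *i) $x=\bar x(\tau)+u$ with $0<\|u\|\le t_0$ and $(\tau,[u])\in U$;*
- *ii) $\|\nabla F(x)+\nabla^2F(x)d\|\le c\|\nabla F(x)\|^2$;*

*then*

- *a) the segment from $x$ to $x+d$ lies in $\mathcal M$, $\nabla^2F(x)\succ0$, and $\alpha=1$ satisfies (2.2);*
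- *b) $\mathsf T(x+d)=\bar x(\tau^+)+u^+$, where $q\|u\|\le\|u^+\|\le\|u\|/2$ and $(\tau^+,[u^+])$ is within $\varepsilon$ of $\mathcal N_{D,C}(\tau,[u])$.*

*Proof.* Write the normal component of $x$ as $tu$ with $\|u\|=1$. All estimates are uniform over $U$ and over $\gamma$.

**Step 1: rescaling.** Set $F_t(\tau,u)=t^{-2}\big(F(\bar x(\tau)+tu)-\min F\big)$. By Taylor's formula with integral remainder, $F_t$ extends smoothly to $t=0$, with
$$F_0(\tau,u)=\tfrac12\langle u,(B+\lambda D(\tau))u\rangle.$$
Write $d=J\Delta\tau+t\Delta u$ and $r=\nabla F(x)+\nabla^2F(x)d$. The chain rule gives
$$\nabla F_t+\nabla^2F_t\,(\Delta\tau,\Delta u)=(t^{-2}J^\top r,\ t^{-1}P_Nr).$$
Since $\|\nabla F(x)\|=O(t)$, the right-hand side is $O(c)$.

Suppose that $\nabla^2F_0\succ0$ on the set considered. Then $(\Delta\tau,\Delta u)$ tends to the Newton step of $F_0$ as $(c,t)\to0$, for fixed $\eta$ and $\lambda$. The rescaling also preserves positive definiteness and (2.2). It is therefore enough to study $F_0$ and to verify (2.2) strictly for it.

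**Step 2: the Newton step.** Fix $\eta$, and let $\psi_u=\langle u,D(\cdot)u\rangle$. The Schur complement of the block $B+\lambda D$ in $\nabla^2F_0$ is $\frac\lambda2(\nabla^2\psi_u+O(\lambda))$. Hence $\nabla^2F_0\succ0$ for small $\lambda$.

With $\hat u=u+\Delta u$, the Newton equations of $F_0$ read
$$(B+\lambda D)\hat u=-\lambda\,\partial_{\Delta\tau}D\,u,\qquad\nabla^2\psi_u\,\Delta\tau=\nabla\psi_u-2\big(\langle\partial_jD\,u,\hat u\rangle\big)_j. \tag{3.2}$$
With $\delta$ as in Definition 3.1, they give
$$\Delta\tau=\delta+O(\lambda),\qquad\hat u=-\lambda B^{-1}\partial_\delta D\,u+O(\lambda^2).$$

The value of $F_0$ is $\frac12\langle u,Bu\rangle+O(\lambda)$ before the step and $O(\lambda^2)$ after it. Its derivative along the step is $-\langle u,Bu\rangle+O(\lambda)$. Since $m_1<1/2$, condition (2.2) holds strictly for small $\lambda$. Finally, $\tau+\Delta\tau\in\operatorname{int}\Omega$, so the segment stays within $O(t)$ of $\bar x(\Omega)\subset\mathcal M$. This proves a).

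**Step 3: the proximal gradient step.** Let $y=\bar x(\tau')+u'$, with $\tau'\in\Omega$ and $u'\in N$ small. Nonexpansiveness gives $\|\mathsf T(y)-\bar x(\tau')\|\le\|u'\|$. The optimality condition of the proximity operator then gives
$$\mathsf T(y)=\bar x(\tau')+(I-\gamma B)u'-\gamma\lambda\nabla\varphi(\mathsf T(y)),\qquad\|\nabla\varphi(\mathsf T(y))\|\le c_0\|u'\|, \tag{3.3}$$
where $c_0$ depends only on $\rho$ and $\Omega$.

Apply this to $y=x+d$. Since $(I-\gamma B)B^{-1}=C+(\eta-\gamma)I$, we obtain
$$\tau^+=\tau+\delta+O(\lambda)+o(1),\qquad u^+=-\lambda t\Big(\big(C+(\eta-\gamma)I\big)\partial_\delta D\,u+O(\lambda)+o(1)\Big),$$
where $o(1)$ refers to $(c,t)\to0$. We have $0\le\eta-\gamma\le\eta$, and $C\partial_\delta D\,u$ is bounded away from zero on $U$. Choosing the parameters in the stated order proves b). ∎

**Remark 3.3.** Fix $\eta,\lambda,\gamma$ and take exact Newton directions. Linearizing $\nabla\varphi$ in (3.3) shows that, as $t\to0$, the pair $(\tau^+,[u^+])$ converges uniformly on $U$ to
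$$\mathcal N_*(\tau,[u])=\Big(\tau+\Delta\tau,\ \big[(I+\gamma\lambda D(\tau+\Delta\tau))^{-1}(I-\gamma B)\hat u\big]\Big),$$
where $(\Delta\tau,\hat u)$ solves (3.2). This map is given by rational functions of $(\tau,u)$ whose denominators do not vanish over $U$.

## 4 Universality of Newton acceleration

We now program a reduced map with $W=\mathbb R^2$. One coordinate of $\tau$ acts as a clock, which makes $[w]$ alternate between the two axes. The other coordinates form two registers. At each iteration, one register is read and reset while the other receives the next value.

### 4.1 A clock and two registers

Formula (2.4) leads us to consider the maps
$$K(\tau)=K_0+\sum_{i=1}^n\frac{v_iv_i^\top}{\rho_i(\tau)}, \tag{4.1}$$
where $n$ is arbitrary, $K_0$ is symmetric, $v_i\in\mathbb R^2$, and each $\rho_i$ is affine and positive on $\Omega$. Their closure in $\mathcal C^2$ is a convex cone, denoted by $\mathcal K(\Omega)$.

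For an affine function $\ell$, as $R\to\infty$,
$$\frac{R^2}{R-\ell}-R\to\ell,\qquad\frac{R^3}{R-\ell}+\frac{R^3}{R+\ell}-2R^2\to2\ell^2\qquad\text{in }\mathcal C^2.$$
Hence $\mathcal K(\Omega)$ contains all affine maps into the symmetric matrices, and all maps $\ell^2vv^\top$.

**Lemma 4.1 (Clock).** *There are an interval $\Omega_0$, a smooth $K_c\in\mathcal K(\Omega_0)$ with $K_c''\succ0$, and a matrix $\Gamma\succ0$ with the following property. The points $(0,[e_1])$ and $(1,[e_2])$ have arbitrarily small compact neighborhoods $Y_0$ and $Y_1$ such that $\mathcal N_{K_c,\Gamma}$ maps each into the interior of the other.*

The proof is an explicit computation, given in Appendix A.

For the registers, let $\Omega_1=[-\frac14,\frac54]^{2p}$, with points $z=(\xi,\zeta)\in\mathbb R^p\times\mathbb R^p$. For $h\in(0,\frac1{16})$, set
$$\pi(z)=\frac{\xi+\zeta-\mathbf 1}{h},\qquad Z_0=\{z:\ \|\pi(z)\|_\infty\le2,\ \|\zeta-\mathbf 1\|_\infty\le h^{3/2}\}.$$
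Let $Z_1$ be obtained from $Z_0$ by exchanging $\xi$ and $\zeta$. Both sets lie in $\operatorname{int}\Omega_1$.

**Lemma 4.2 (Registers).** *Let $\Phi:\mathbb R^p\to[-1,1]^p$ be continuous and let $\varepsilon\in(0,1)$. There are $h$ and a function $\Psi$ on $\Omega_1$ such that:*

- *a) $\Psi$ is an affine function plus a finite sum of reciprocals of positive affine functions, and $\nabla^2\Psi\succ0$;*
- *b) for every $z\in Z_0$, the point $z^+=z+\nabla^2\Psi(z)^{-1}\nabla\Psi(z)$ satisfies*
$$z^+\in\operatorname{int}Z_1,\qquad\|\pi(z^+)-\Phi(\pi(z))\|_\infty<\varepsilon. \tag{4.2}$$

*Proof.* **Step 1: a triangular model.** Let
$$\chi(s)=\frac{27}{24-16s}+\frac s4,\qquad a(s)=s+\frac{\chi'(s)}{\chi''(s)}.$$
We have $\chi''>0$ on $[-\frac14,\frac54]$, $\chi'(0)=\chi''(0)=1$ and $\chi'''(0)=2$. Therefore $a(s)=1+O(s^2)$.

For a $\mathcal C^1$ map $G$ with values in $\mathbb R^p$, consider the update
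$$\xi_i^+=a(\xi_i),\qquad\zeta_i^+=1-a(1-\zeta_i)+\frac{\big(G(\xi)-G'(\xi)(\xi^+-\xi)\big)_i}{\chi''(1-\zeta_i)}. \tag{4.3}$$
Choose a polynomial map $\Phi_0$ within $\varepsilon/2$ of $\Phi$ on $[-2,2]^p$. Integrating along $\mathbf 1$ gives a polynomial map $\Theta$ with $\Theta'(\cdot)\mathbf 1=-\Phi_0$. Take $G(\xi)=h^2\Theta(\xi/h)$.

On $Z_0$ we have $\xi=h\pi(z)+O(h^{3/2})$. Substitution in (4.3) gives
$$\xi^+=\mathbf 1+O(h^2),\qquad\zeta^+=h\Phi_0(\pi(z))+O(h^{3/2}).$$
Thus $\pi(z^+)=\Phi_0(\pi(z))+O(h^{1/2})$. The update (4.3) therefore satisfies (4.2) for small $h$, which we now fix.

**Step 2: realizing the model.** By compactness, (4.2) persists under $\mathcal C^1$-small changes of $G$. Consider the span of the functions $r^{-2}$, with $r$ affine and positive on $[-\frac14,\frac54]^p$. Its $\mathcal C^1$-closure contains all monomials, as one sees by differentiating $(1-\langle v,\xi\rangle)^{-2}$ with respect to $v$ at $v=0$. We may thus assume that $G=\sum_jc_jr_j^{-2}$, a finite sum with $c_j\in\mathbb R^p$.

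For small $\nu>0$, the function
$$\Psi(\xi,\zeta)=\sum_i\chi(\xi_i)+\nu^2\sum_i\chi(1-\zeta_i)+\sum_j\frac{\nu}{r_j(\xi)-\nu\langle c_j,\zeta\rangle}$$
satisfies a). In $\mathcal C^2$, its last sum equals
$$\nu\sum_jr_j(\xi)^{-1}+\nu^2\langle\zeta,G(\xi)\rangle+O(\nu^3).$$
In the system $\nabla^2\Psi\,(\Delta\xi,\Delta\zeta)=\nabla\Psi$, divide the $\zeta$-rows by $\nu^2$. As $\nu\to0$, the system converges uniformly to
$$\chi''(\xi_i)\Delta\xi_i=\chi'(\xi_i),\qquad(G'(\xi)\Delta\xi)_i+\chi''(1-\zeta_i)\Delta\zeta_i=G_i(\xi)-\chi'(1-\zeta_i).$$
This triangular system is invertible, and its solution is the update (4.3). Hence b) holds for small $\nu$. ∎

### 4.2 Main result

**Theorem 4.3.** *Let $\Phi:\mathbb R^p\to[-1,1]^p$ be continuous and let $\varepsilon\in(0,1)$. For each norm of Section 2.2, there are an instance of (2.3), an affine map $\pi$ into $\mathbb R^p$, a constant $q>0$, and an open set $\mathcal O$ with the following properties.*

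*The set $\mathcal O$ contains a convex set that $\pi$ maps onto $[-1,1]^p$. For every $\gamma\in[0,1/L]$, every $y_0\in\mathcal O$, and every run of (2.1) whose directions satisfy $(N_1)$:*

- *a) for all $k\ge1$, $x_k\in\mathcal M$, $\operatorname{Hess}F(x_k)\succ0$ and $\alpha_k=1$;*
- *b) $0<q\operatorname{dist}(x_k,S)\le\operatorname{dist}(x_{k+1},S)\le\frac12\operatorname{dist}(x_k,S)$, and all limit points are structured critical points in $\operatorname{ri}S$;*
- *c) $\inf_k\|x_{k+1}-x_k\|>0$, so $(x_k)$ does not converge;*
- *d) $\|\pi(x_1)-\pi(y_0)\|_\infty\le\varepsilon$, and*
$$\|\pi(x_{k+1})-\Phi(\pi(x_k))\|_\infty\le\varepsilon\qquad\text{for all }k\ge1.$$

*Proof.* Take the objects of Lemmas 4.1 and 4.2. Set $\Omega=\Omega_0\times\Omega_1$, $\tau=(s,z)$ and $\pi(\tau)=\pi(z)$.

Call a compact subset $Z$ of the domain of a reduced map a *trap* if the image of each $(\tau,[w])\in Z$ satisfies
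$$(\tau^+,[w^+])\in\operatorname{int}Z,\qquad|s^+-s|>\tfrac12,\qquad\|\pi(\tau^+)-\Phi(\pi(\tau))\|_\infty<\varepsilon. \tag{4.4}$$
By compactness, (4.4) persists under sufficiently small uniform perturbations of the images.

**Step 1: a trap with $W=\mathbb R^2$.** For $\varepsilon_1>0$, set
$$K(s,\xi,\zeta)=K_c(s)+\varepsilon_1\operatorname{Diag}\big(\Psi(\xi,\zeta),\Psi(\zeta,\xi)\big)\in\mathcal K(\Omega).$$
Each $\psi_w$ is the sum of a function of $s$ and a function of $z$, and has a positive definite Hessian. The update of $s$ is therefore that of the clock. The update of $z$ is the opposite Newton step for $w_1^2\Psi(\xi,\zeta)+w_2^2\Psi(\zeta,\xi)$, and does not depend on $\varepsilon_1$.

At $[w]=[e_1]$ this is the update of Lemma 4.2, and at $[w]=[e_2]$ it is the mirror image. Choose $Y_0\subset\{|s|<\frac14\}$ and $Y_1\subset\{|s-1|<\frac14\}$ as in Lemma 4.1. Take them so small that (4.2) holds on $Y_0\times Z_0$ and its mirror image holds on $Y_1\times Z_1$.

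As $\varepsilon_1\to0$, the update of $[w]$ converges uniformly to that of the clock. For small $\varepsilon_1$, the set
$$Z=(Y_0\times Z_0)\cup(Y_1\times Z_1)$$
is thus a trap for $\mathcal N_{K,\Gamma}$.

**Step 2: the instance.** After a $\mathcal C^2$-small perturbation, $K$ has the form (4.1) and $Z$ is still a trap. Terms with $v_i=0$ or with constant $\rho_i$ do not affect the reduced map. By adding such terms, we arrange that the $v_i$ span $\mathbb R^2$, that $\rho$ is injective, and that $\sum_i\rho_i$ is constant.

Use this $\rho$ in Section 3.2. Define an injective map $V:\mathbb R^2\to N$ and an operator $C$ by
$$Vw=X\big(0,(\langle v_i,w\rangle)_i\big),\qquad C=V\Gamma V^\top.$$
Then $\operatorname{range}C=\operatorname{range}V$, and $C$ is singular because $C\bar v=0$. By (2.4), $V^\top D(\tau)V$ differs from $K(\tau)$ by a constant. Hence $\mathcal N_{D,C}$ acts on the pairs $(\tau,[Vw])$ exactly as $\mathcal N_{K,\Gamma}$ acts on the pairs $(\tau,[w])$.

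The map $\mathcal N_{D,C}$ is continuous on its open domain, and all the lines it outputs lie in $\operatorname{range}V$. Therefore
$$U=\{(\tau,[Vw+u']):\ (\tau,[w])\in Z,\ u'\in N\cap(\operatorname{range}V)^\perp,\ \|u'\|\le\varepsilon_2\|w\|\}$$
is a trap for $\mathcal N_{D,C}$ when $\varepsilon_2>0$ is small.

**Step 3: the iterates.** Apply Proposition 3.2 to $U$, with a tolerance small enough to preserve (4.4). Then multiply $F$ by $c$, that is, replace $(A,b,\lambda)$ by $(\sqrt c\,A,\sqrt c\,b,c\lambda)$. This changes neither (2.2) nor the family of operators $\mathsf T$ for $\gamma\in[0,1/L]$. Condition $(N_1)$ for the new objective is condition ii) of the proposition for the old one, whose notation we keep.

Extend $\pi$ by $\pi(\bar x(\tau)+u)=\pi(\tau)$. By the proposition, the set
$$\mathcal X=\{\bar x(\tau)+u:\ 0<\|u\|\le t_0,\ (\tau,[u])\in U\}$$
is invariant under $x_k\mapsto x_{k+1}$, and consecutive iterates satisfy (4.4). This gives a), b), c) and the second part of d) whenever $x_1\in\mathcal X$.

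**Step 4: the starting points.** Consider the cube formed by the points
$$y_0=\bar x(0,h\sigma,\mathbf 1)+tVe_1,\qquad\sigma\in[-1,1]^p.$$
On this cube, $\pi(y_0)=\sigma$. Since $Ve_1\in\operatorname{range}C$ and $\gamma\le\eta$, we have $\|\gamma BVe_1\|=O(\eta)$. By (3.3), applying $\mathsf T$ changes $\tau$ by $O(t)$ and the line $[Ve_1]$ by $O(\eta)$.

Provided $\eta$ was chosen small enough, it follows that $\mathsf T(y_0)\in\operatorname{int}\mathcal X$ and $\|\pi(\mathsf T(y_0))-\pi(y_0)\|_\infty<\varepsilon$, for all small $t>0$ and all $\gamma\in[0,\eta]$. By continuity and compactness, these properties hold on an open neighborhood $\mathcal O$ of the cube that does not depend on $\gamma$. ∎

From the same starting points, the proximal gradient method converges. Its iterates even remain in the ball of radius $\operatorname{dist}(y_0,S)$ around the minimizer nearest to $y_0$.

### 4.3 Consequences for limit points

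**Corollary 4.4.** *The following statements hold for both norms, with exact Newton directions and any $\gamma\in[0,1/L]$.*

- *a) Let $\Sigma\subset[-1,1]^p$ be compact and nonempty, and let $\varepsilon>0$. On some instance, from a nonempty open set of starting points, the image under $\pi$ of the set of limit points is within Hausdorff distance $\varepsilon$ of $\Sigma$.*
- *b) There is one instance, with $p=1$, on which every sign sequence $(\varsigma_k)$ is realized: some run satisfies $\varsigma_k\pi(x_k)\ge\frac14$ for all $k\ge1$.*
- *c) On this instance, some runs have uncountably many limit points.*

*Proof.* a) We use the norm $\|\cdot\|_\infty$. Take a finite $\varepsilon/2$-net $\sigma_1,\dots,\sigma_m$ of $\Sigma$, indexed cyclically. Choose $\varepsilon'<\min(1,\varepsilon/2)$ so that the closed balls of radius $2\varepsilon'$ around these points are disjoint. Let $\Phi$ be continuous and equal to $\sigma_{i+1}$ on the $i$-th ball, and apply Theorem 4.3 with tolerance $\varepsilon'$. If $y_0\in\mathcal O$ and $\|\pi(y_0)-\sigma_1\|_\infty<\varepsilon'$, then $\|\pi(x_k)-\sigma_k\|_\infty\le\varepsilon'$ for all $k\ge2$.

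b) Apply the theorem with $\varepsilon=\frac18$ and a map satisfying $\Phi(\pm\frac14)=-1$ and $\Phi(\pm\frac34)=1$. Each $x_k$ depends continuously on $y_0\in\mathcal O$. Let $I_0\subset\mathcal O$ be a segment along which $\pi$ goes from $-1$ to $1$.

Suppose that $\pi(x_k)\le-\frac78$ at one end of a segment $I_{k-1}$ and $\pi(x_k)\ge\frac78$ at the other, as is the case for $k=1$. Then $I_{k-1}$ contains a closed segment $I_k$ on which $\varsigma_k\pi(x_k)\in[\frac14,\frac34]$, with the values $\frac14$ and $\frac34$ taken at its ends. By Theorem 4.3 d), the hypothesis holds again for $I_k$ and $x_{k+1}$. Any point of $\bigcap_kI_k$ is a suitable start.

c) Choose a run whose sign sequence contains every finite word, and let $\Lambda$ be the set of $\tau$-coordinates of its limit points. Given an infinite sign sequence $\varsigma$, choose times $k_j\to\infty$ at which longer and longer prefixes of $\varsigma$ begin. Along a subsequence, $(\tau_{k_j},[u_{k_j}])$ converges to a point $\omega_\varsigma\in U$. By Remark 3.3, the $\tau$-coordinates of the points $\mathcal N_*^i(\omega_\varsigma)$, $i\ge0$, belong to $\Lambda$, and their images under $\pi$ have the signs $\varsigma$.

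For two points of $U$, equality of the $\tau$-coordinates after $i$ steps of $\mathcal N_*$ is a system of polynomial equations. By Hilbert's basis theorem, there is $m$ such that equality for all $i<m$ implies equality for all $i$. The first $m$ of these coordinates therefore determine $\varsigma$. So $\{\pm1\}^{\mathbb N}$ injects into $\Lambda^m$, and $\Lambda$ is uncountable. ∎

**Remark 4.5 (Newton's method on smooth functions).** In the group Lasso instances, replace $\|x_i\|$ by $\phi(\|x_i\|)$. Here $\phi$ is the convolution of $|\cdot|$ with an even, piecewise polynomial, $\mathcal C^r$ probability density of small support, with $r\ge2$. The objective becomes $\mathcal C^r$ and remains convex, coercive and semialgebraic. It is unchanged near the runs and has the same minimum value. Taking $\gamma=0$, the non-convergence and universality statements therefore hold for the classical Newton method with Armijo backtracking.

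## 5 Truncation restores convergence

Theorem 4.3 covers every inner solver that achieves $(N_1)$, including CG. We now show that stopping CG slightly earlier removes the phenomenon. The idea is due to Rebjock and Boumal [13], who prove the corresponding result for smooth trust-region methods. We give a short direct proof for (2.1).

**Theorem 5.1.** *Let $\gamma\in(0,1/L]$ and $\theta\in(0,1)$. Let $d_k$ be the first iterate of CG, started at zero, that satisfies $(N_\theta)$. Let $\bar x\in\operatorname{ri}S$ and $E=\operatorname{span}(S-\bar x)$. Assume that:*

- *i) $\bar x$ is a structured critical point relative to $\mathcal M$, and $\mathcal M$, $\mathrm R$ and $F|_{\mathcal M}$ are smooth near $\bar x$;*
- *ii) $\operatorname{Hess}F(\bar x)$ is positive definite on $T_{\bar x}\mathcal M\cap E^\perp$.*

*If some $y_k$ is close enough to $\bar x$, then $(x_k)$ converges to a minimizer with order at least $1+\theta$.*

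*Proof.* Near $\bar x$, the operator $\mathsf T$ is $\mathcal M$-valued and fixes $S$, so $S\subset\mathcal M$ locally. For $x\in\mathcal M\setminus S$ near $\bar x$, let $x'$ be its projection onto $S$ and let $e=\|x-x'\|$. Write $v=\operatorname{grad}F(x)$, $H=\operatorname{Hess}F(x)$ and $H'=\operatorname{Hess}F(x')$, with both Hessians extended by zero on the normal spaces.

The operator $H'$ vanishes on $E$. There are uniform constants $\mu,M>0$ such that $\|H\|\le M$ and $H'\succeq\mu I$ on $N'=T_{x'}\mathcal M\cap E^\perp$. The vector $x-x'$ is within $O(e^2)$ of $N'$, and
$$v=H'(x-x')+O(e^2),\qquad H=H'+O(e).$$
Hence $\|v\|$ is comparable to $e$, and $H^jv$ is within $O(e^2)$ of $N'$ for all $j\le\dim\mathcal M$.

CG starts from $r_0=z_0=-v$. At step $j$ it adds $a_jz_j$ to the current direction, where
$$a_j=\frac{\|r_j\|^2}{\langle z_j,Hz_j\rangle},\qquad r_{j+1}=r_j-a_jHz_j,\qquad z_{j+1}=r_{j+1}+\frac{\|r_{j+1}\|^2}{\|r_j\|^2}z_j.$$
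We claim that every step performed satisfies $0<a_j\le2/\mu$ and $\|r_{j+1}\|\le(1+2M/\mu)\|r_j\|$.

Assume this for the steps before $j$. Then $z_j$ is a combination of $v,\dots,H^jv$ with bounded coefficients, so it is within $O(e^2)$ of $N'$. Since CG has not stopped, its orthogonality relations give $\|z_j\|\ge\|r_j\|>\|v\|^{1+\theta}$. The angle between $z_j$ and $N'$ is thus $O(e^{1-\theta})$. For small $e$, we get $\langle z_j,Hz_j\rangle\ge\frac\mu2\|z_j\|^2$, which proves the claim at step $j$.

Consequently, CG stops after at most $\dim\mathcal M$ steps. Its output satisfies
$$\|d\|=O(e),\qquad-\langle v,d\rangle=\langle d,Hd\rangle=\sum_ja_j\|r_j\|^2\ge\|v\|^2/M.$$
Then $F(\mathrm R_x(d))=F(x)+\frac12\langle v,d\rangle+O(e^3)$, so the unit step is accepted.

At $y=\mathrm R_x(d)$ we have $\|\operatorname{grad}F(y)\|=O(e^{1+\theta})$, hence $\operatorname{dist}(y,S)=O(e^{1+\theta})$. By nonexpansiveness, the point $x^+=\mathsf T(y)\in\mathcal M$ satisfies
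$$\operatorname{dist}(x^+,S)=O(e^{1+\theta}),\qquad\|x^+-x\|=O(e).$$
A run that comes close enough to $\bar x$ therefore stays nearby and has finite length. Its limit $x_\infty\in S$ satisfies $\operatorname{dist}(x_k,S)\le\|x_k-x_\infty\|=O(\operatorname{dist}(x_k,S))$, which gives the order. ∎

By (3.1), the instances of Theorem 4.3 satisfy these assumptions at every point of $\bar x(\Omega)$. Since $t$ can be arbitrarily small in Step 4 of its proof, Theorem 5.1 is false for $\theta=1$.

## 6 Concluding remarks

Convexity, semialgebraicity, quadratic growth and finite identification do not together ensure convergence of Newton-accelerated iterates. The values converge, but the motion along the solution set can imitate any continuous dynamical system on a cube. Near such a set, stopping CG with $\theta<1$ is both safer and asymptotically faster than solving the Newton equation exactly.

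Our statements concern exact arithmetic, and the imitation holds up to a prescribed error per step. The instances are specially built, and we give no bound on their size or conditioning. We do not know whether non-convergence occurs for structured measurements such as matrix completion, or from almost every starting point on some instance.

## References

1. P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16 (2005).
2. H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137 (2013).
3. G. Bareilles, F. Iutzeler, J. Malick. Newton acceleration on manifolds identified by proximal gradient methods. *Math. Program.* 200 (2023). arXiv:2012.12936.
4. J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195 (2022).
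5. P. L. Combettes, V. R. Wajs. Signal recovery by proximal forward-backward splitting. *Multiscale Model. Simul.* 4 (2005).
6. A. Griewank, M. R. Osborne. Analysis of Newton's method at irregular singularities. *SIAM J. Numer. Anal.* 20 (1983).
7. F. Jarre, Ph. L. Toint. Simple examples for the failure of Newton's method with line search for strictly convex minimization. *Math. Program.* 158 (2016).
8. C.-p. Lee, S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470.
9. D.-H. Li, M. Fukushima, L. Qi, N. Yamashita. Regularized Newton methods for convex minimization problems with singular solutions. *Comput. Optim. Appl.* 28 (2004).
10. W. F. Mascarenhas. Newton's iterates can converge to non-stationary points. *Math. Program.* 112 (2008).
11. T. T. A. Nghia, N. V. Vo, K. V. H. Vu. Nonsmooth Newton methods with effective subspaces for polyhedral regularization. arXiv:2511.16514.
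12. Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $\mathcal C^2$ functions. *Math. Program.* (2025).
13. Q. Rebjock, N. Boumal. Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices. *Math. Program.* (2025).
14. Y. Wu, S. Pan, X. Yang. A regularized Newton method for $\ell_q$-norm composite optimization problems. *SIAM J. Optim.* 33 (2023).
15. Y. Zhou, W. Dai. Joint structure identification and Newton acceleration via proximal line search for nonconvex optimization. arXiv:2609.18021.

## A Construction of the clock

We prove Lemma 4.1 by building a 2-cycle whose return map has a nilpotent Jacobian.

**Step 1: a family of cycles.** Set
$$Q=10^4,\qquad\Omega_0=[-1/Q,2],\qquad\iota=\int_0^1\frac{ds}{(1+(Q-1)s)^3}=\frac{Q+1}{2Q^2},\qquad\kappa=\frac{40}{\iota}.$$
Then $799920<\kappa<799921$. Let $\beta_1\in[10,20]$ and $\omega\in[0.8,0.9]$ be parameters, and set $\beta_2=40-\beta_1$ and $\Delta=\beta_1\beta_2-1>0$.

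Define $\Gamma$, and define $K_c$ up to a constant, by
$$\Gamma=\begin{pmatrix}\beta_1&-1\\-1&\beta_2\end{pmatrix},\qquad K_c'(0)=\begin{pmatrix}1&\beta_1\\\beta_1&-1-\iota Q^3\end{pmatrix},$$
$$K_c''(s)=\frac1{(1+(Q-1)s)^3}\begin{pmatrix}\omega&-\kappa\\-\kappa&Q^3\end{pmatrix}+(1-\omega)e_1e_1^\top.$$
We have $\Gamma\succ0$. Since $\kappa^2<0.64\,Q^3<\omega Q^3$, the first matrix in $K_c''$ is positive definite. Thus $K_c''\succ0$, and integrating twice shows that $K_c\in\mathcal K(\Omega_0)$.

With $\vartheta=\omega\iota+1-\omega\in(0,1)$, one integration gives
$$K_c'(1)=\begin{pmatrix}1+\vartheta&-\beta_2\\-\beta_2&-1\end{pmatrix}.$$
At $(0,[e_1])$ we find $\delta=1$ and $\Gamma K_c'(0)e_1=\Delta e_2$. At $(1,[e_2])$ we find $\delta=-1$ and $\Gamma K_c'(1)e_2=-\Delta e_1$. The reduced map therefore exchanges these two points.

**Step 2: the Jacobians.** Use coordinates $(s,\sigma)$, with $w=(1,\sigma)$ near the first point and $w=(\sigma,1)$ near the second. Writing $y=K_c'(s)w$, the map is
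$$s^+=s+\frac{\langle w,K_c'(s)w\rangle}{\langle w,K_c''(s)w\rangle},\qquad\sigma^+=\left(\frac{\beta_1y_1-y_2}{\beta_2y_2-y_1}\right)^{\pm1},$$
with exponent $+1$ near the first point and $-1$ near the second. Its Jacobians at the two points are
$$J_1=\begin{pmatrix}a_1&2b_1\\b_1/\Delta&c_1/\Delta\end{pmatrix},\qquad J_2=\begin{pmatrix}a_2&-2b_2\\-b_2/\Delta&c_2/\Delta\end{pmatrix},$$
where
$$\begin{aligned}a_1&=2+3\omega(Q-1),&b_1&=\beta_1+\kappa,&c_1&=\beta_1^2+1+Q(Q+1)/2,\\a_2&=-1+3/Q,&b_2&=\beta_2+\kappa/Q^3,&c_2&=\beta_2^2+1+\vartheta.\end{aligned}$$

**Step 3: choice of the parameters.** Let $\nu=b_1/c_1$. For all $\beta_1\in[10,20]$, we have $0.0159<\nu<0.016$, and hence $25400<2b_1\nu<25600$. The equation $a_1=2b_1\nu$ thus determines $\omega\in(0.84,0.86)$ as a continuous function of $\beta_1$.

With this choice, $J_1$ has rank one:
$$J_1=c_1\begin{pmatrix}2\nu\\1/\Delta\end{pmatrix}\begin{pmatrix}\nu&1\end{pmatrix},\qquad\operatorname{tr}(J_2J_1)=\frac{c_1}{\Delta}\left(\frac{c_2}{\Delta}-4b_2\nu+2\Delta a_2\nu^2\right).$$
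At $\beta_1=20$, we have $\Delta=399$, and the last factor is less than $1.01-1.27<0$. At $\beta_1=10$, we have $\Delta=299$, and it is greater than $3-1.93-0.16>0$. It therefore vanishes at some $\beta_1\in(10,20)$. For this value, $J_2J_1$ has zero trace and zero determinant.

The return map at $(0,[e_1])$ is then a local contraction in a suitable norm. Let $Y_0$ be a small closed ball in this norm, so that the return map sends $Y_0$ into its interior. Any sufficiently small compact neighborhood $Y_1$ of $\mathcal N_{K_c,\Gamma}(Y_0)$ is mapped into $\operatorname{int}Y_0$. This proves Lemma 4.1. ∎
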